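# Inference with weights, revisited: Two regression identities justify residualized standard errors under three resampling processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartman, Hazlett and Sadeghpour (2025) recommend that weighted comparisons be reported with the robust standard error from a weighted, fully interacted regression, corrected when the target is a population effect. Their justification differs by estimand and by resampling framework. Must it? We give one short argument that covers the ATE and the ATT under design-based, model-based and superpopulation resampling. It rests on two exact regression identities and one limiting step. With inverse propensity weights it needs only second moments, where earlier arguments use fourth. It also shows when estimation of the weights can be ignored, and that three statements made without derivation in the original paper need qualification.

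## 1 Introduction

After constructing weights, an investigator must still decide how to compute a standard error. Hartman, Hazlett and Sadeghpour (2025; hereafter HHS) propose the heteroskedasticity-robust (HC0) standard error from a weighted version of the Lin (2013) regression. Their paper has no numbered theorem. Its main result, given in their Sections 4.2–4.4, is that this standard error has a simple residual form, is valid for a fixed sample, and is valid for a superpopulation once one term is added.

HHS reach these conclusions by separate routes. They invert a block matrix to evaluate HC0. For the design-based case they bound a Horvitz–Thompson variance and appeal to model-assisted survey theory, and for the model-based case they appeal to White (1980). For the superpopulation they linearize the estimator arm by arm, once for each estimand. The shortest alternative we know is stacked estimating equations, which Gao and Ding (2026) develop for random and fixed regressors and apply to the unweighted Lin regression under fourth moments.

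We replace these steps with one observation: *the treatment sign $2Z-1$ is a linear combination of the regressors.* As a consequence, the weight that the regression places on each outcome is the signed input weight plus an explicit multiple of the imbalance. This one formula controls both the estimate and HC0. We never evaluate an inverse matrix, use joint inclusion probabilities, or Taylor-expand an estimating equation. The frameworks then differ only in which variables are constants.

The ingredients have a history. Regression-implied weights and their use in variance estimation are the $g$-weight technique of Särndal, Swensson and Wretman (1989), which is the closest precedent; see also Deville and Särndal (1992) and Chattopadhyay and Zubizarreta (2023). A remainder of the form "imbalance times coefficient error" is standard in regression adjustment (e.g. Lin, 2013). That sandwich estimators measure a second moment, and so overstate a conditional variance, underlies Abadie, Imbens and Zheng (2014), Abadie et al. (2020), and Gao and Ding (2026). The correction goes back to Imbens and Wooldridge (2009), Berk et al. (2013), and Negi and Wooldridge (2021). Our contribution is the single short proof and its weaker conditions.

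The main theorem is proved in Appendices A1–A3, using only elementary inequalities and Lindeberg's central limit theorem.

## 2 Background

### 2.1 Notation and assumptions

Unit $i$ has treatment $Z_i\in\{0,1\}$, covariates $X_i$, features $\phi_i=\phi(X_i)$ of fixed dimension, and outcome $Y_i=Y_i(Z_i)$. Let $s_i=2Z_i-1$ and $r_i=(1,\phi_i^\top)^\top$. To treat both estimands together, mark the target group by $T_i=1$ for the ATE and $T_i=Z_i$ for the ATT. Write

$$
\mathbb E_n[f]=\frac1n\sum_i f_i,\qquad \bar{\mathbb E}[f]=\frac1n\sum_i\mathbb E[f_i],\qquad \|f\|_n^2=\mathbb E_n[|f|^2],
$$

where $\mathbb E$ refers to the resampling process in use. Distributions, and quantities defined from them, may depend on $n$. Set

$$
\bar\phi^\star=\frac{\mathbb E_n[T\phi]}{\mathbb E_n[T]},\qquad \kappa=\bar{\mathbb E}[T],\qquad \mu=\frac{\bar{\mathbb E}[T\phi]}{\kappa},\qquad \Omega=\frac{\bar{\mathbb E}[T(\phi-\mu)(\phi-\mu)^\top]}{\kappa}.
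$$

Call $f$ *uniformly square integrable* (USI) if

$$
\lim_{L\to\infty}\limsup_n\bar{\mathbb E}\big[f^2\mathbf 1\{|f|>L\}\big]=0 .
$$

This holds for iid variables with finite second moments. By the strong law it also holds for almost every realization of such variables, regarded as constants. Bounded average moments of any order above two suffice as well.

**Assumption 1** (*Bernoulli design with overlap*). Units are independent. Given $(X_i,Y_i(0),Y_i(1))$, unit $i$ is treated with probability $e_i=e(X_i)$, which is bounded away from 0 and 1.

**Assumption 2** (*Second moments*). The matrix $\bar{\mathbb E}[rr^\top]$ has a bounded inverse, and $|r|+|Y(0)|+|Y(1)|$ is USI.

### 2.2 Weights and estimators

Given weights $w_i$, possibly negative, solve the weighted normal equations for the regression of $Y$ on

$$
1,\quad Z,\quad \phi-\bar\phi^\star,\quad Z(\phi-\bar\phi^\star). \tag{1}
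$$

Let $\hat\tau$ be the coefficient on $Z$, $\hat\gamma$ the interaction coefficients, $\hat\epsilon_i$ the residuals, and $\hat V$ the HC0 variance of $\hat\tau$. The regression fits each arm separately, so rescaling the weights within an arm changes none of these. The residual variance formula and the correction of HHS are

$$
\hat V_R=\sum_{z=0,1}\frac{\sum_{i:Z_i=z}w_i^2\hat\epsilon_i^2}{\big(\sum_{i:Z_i=z}w_i\big)^2},\qquad \hat C=\frac{\hat\gamma^\top\hat S\hat\gamma}{\sum_iT_i},
$$

where $\hat S$ is the sample covariance of $\phi$ among units with $T_i=1$.

Let $h_i=1$ for the ATE and $h_i=e_i$ for the ATT. The inverse propensity weights are

$$
w_i=\frac{h_i}{\kappa}\left(\frac{Z_i}{e_i}+\frac{1-Z_i}{1-e_i}\right). \tag{2}
$$

As in the derivations of HHS, the design-based and superpopulation results use (2). Estimated weights are taken up in Section 4.5.

## 3 Resampling frameworks: What is held fixed?

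**Design-based.** Covariates and potential outcomes are constants, and $Z$ is redrawn. With $\tau_i=Y_i(1)-Y_i(0)$, the SATE is $n^{-1}\sum_i\tau_i$. The SATT of HHS is $\mathbb E[\sum_iZ_i\tau_i/\sum_iZ_i]$, where we set the ratio to zero if no unit is treated.

**Model-based.** Covariates, treatments and weights are constants, and the $Y_i$ are independent with variances $\sigma_i^2$. The object of study is the variation of $\hat\tau$ about its mean.

**Superpopulation.** Units are iid. The PATE and PATT are $\mathbb E[Y(1)-Y(0)\mid T=1]$ for the two choices of $T$.

In any framework, we call a variance estimator $\hat W$ *valid for $\tau$, with variance $v_n$ and excess $d_n\ge0$,* if

$$
n\hat W=v_n+d_n+o_p(1)\qquad\text{and}\qquad \sqrt{n/v_n}\,(\hat\tau-\tau)\overset d\to\mathcal N(0,1),
$$

the second statement being required whenever $v_n$ is bounded away from zero. Normal intervals then have at least nominal coverage in the limit, and exactly nominal coverage if $d_n\to0$.

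## 4 Justifying the standard errors

### 4.1 Overview of the argument

We keep the regressors uncentered and place the centering in a contrast vector:

$$
M_i=(1,Z_i,\phi_i^\top,Z_i\phi_i^\top)^\top,\qquad \hat c=(0,1,0^\top,\bar\phi^{\star\top})^\top,
$$

$$
\hat G=\mathbb E_n[wMM^\top],\qquad a_i=w_iM_i^\top\hat G^{-1}\hat c .
$$

Estimators are defined when $\hat G$ is invertible. Appendix A1 shows that $\hat\tau=\mathbb E_n[aY]$, that $n\hat V=\|a\hat\epsilon\|_n^2$, and that

$$
a_i=s_iw_i+w_iM_i^\top\hat G^{-1}\big(\hat c-\mathbb E_n[swM]\big).
$$

The last factor is the imbalance. The first part of the theorem follows at once, for weights of any origin.

**Theorem 1(a)** (*Form of HC0*). Scale the weights so that $\mathbb E_n[wZ]=\mathbb E_n[w(1-Z)]=1$, and let $\delta_z=\mathbb E_n[w\mathbf 1\{Z=z\}\phi]-\bar\phi^\star$.

- If $\delta_0=\delta_1=0$, then $\hat\tau$ is the weighted difference-in-means and $\hat V=\hat V_R$.
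- If $\delta_0,\delta_1\overset p\to0$, and $\hat G^{-1}$, $\|wM\hat\epsilon\|_n$ and $1/(n\hat V_R)$ are $O_p(1)$, then $\hat V/\hat V_R\overset p\to1$.

For parts (b) and (d), project $Y(z)$ on $r$ by least squares under $\bar{\mathbb E}[h\,\cdot\,]$. Let $\epsilon(z)$ be the projection error and $\gamma$ the treated slope minus the control slope. No linearity is assumed. Put

$$
V_n=\frac1{\kappa^2}\bar{\mathbb E}\left[h^2\left(\frac{\epsilon(1)^2}{e}+\frac{\epsilon(0)^2}{1-e}\right)\right],\qquad C_n=\frac{\gamma^\top\Omega\gamma}{\kappa}.
$$

In both parts we show that $n\hat V$ and $n\hat V_R$ equal $V_n+o_p(1)$, and that $n\hat C=C_n+o_p(1)$.

### 4.2 Design-based resampling

**Theorem 1(b).** Under Assumptions 1 and 2, with weights (2):

- $\hat V$ is valid for the SATE, with $v_n+d_n=V_n$ and $d_n=\mathbb E_n[(\epsilon(1)-\epsilon(0))^2]$.
- $\hat V+\hat C$ is valid for the SATT, with $v_n+d_n=V_n+C_n$ and $d_n=(n\kappa^2)^{-1}\sum_ie_i^2(\tau_i-\tau^e)^2$, where $\tau^e=\sum_ie_i\tau_i/\sum_ie_i$.

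HHS state, by analogy with the SATE, that $\hat V$ alone serves for the SATT. This is true when $\gamma\to0$, as under a constant effect, but false in general (Example 1 in Appendix A5). Reassigning treatment moves the treated covariate mean even though the sample is fixed.

### 4.3 Model-based resampling

**Theorem 1(c).** For any fixed weights, $\mathbb V[\hat\tau]=n^{-2}\sum_ia_i^2\sigma_i^2$. Suppose that $\hat G^{-1}$ and $1/\mathbb E_n[T]$ are bounded and that $(1+|w|+|a|)(|M|+|Y|)$ is USI. Then $\hat V$ is valid for $\mathbb E[\hat\tau]$, with

$$
v_n=n\mathbb V[\hat\tau],\qquad d_n=\frac1n\sum_ia_i^2\big(\mathbb E[Y_i]-M_i^\top\theta\big)^2,\qquad \theta=\hat G^{-1}\bar{\mathbb E}[wMY].
$$

If $\mathbb E[Y(z)\mid X]$ is linear in $r$ and treatment is ignorable, then $d_n=0$ and $\mathbb E[\hat\tau]$ is the model-based ATE or ATT. HHS describe $\hat V$ as consistent under misspecification too. In general it is only conservative there (Example 2), as Abadie, Imbens and Zheng (2014) found for unweighted regression.

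### 4.4 Superpopulation resampling

**Theorem 1(d).** Under Assumptions 1 and 2, with iid units and weights (2), let $\tau$ be the PATE or PATT. Then $\omega^2=V_n+C_n$ does not depend on $n$, and

$$
\sqrt n(\hat\tau-\tau)\overset d\to\mathcal N(0,\omega^2),\qquad n(\hat V+\hat C)\overset p\to\omega^2,\qquad n(\hat V_R+\hat C)\overset p\to\omega^2 .
$$

These are the two superpopulation variances of HHS. Their additional condition $\mathbb E[w^2\epsilon^2X^2]<\infty$ is not needed.

### 4.5 Estimated weights

HHS describe two ways for estimated weights to be adequate: a correct model for the weights, or an outcome that is linear in the features. Appendix A4 extends the argument to each.

**Proposition 2.** Under Assumptions 1 and 2:

1. Theorem 1(b) and (d) are unchanged under entropy balancing (Hainmueller, 2012) when the logarithm of (2) is linear in $M$. They are also unchanged for ATT weights from a correct logit model in $\phi$ with $\sqrt n$-consistent coefficients.
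2. For the ATE, suppose a correct logit or probit model in $\phi$ is fitted by maximum likelihood, with the usual expansion (A8). Then $\hat V$ remains valid for the SATE and $\hat V+\hat C$ for the PATE, possibly with larger excess.

**Proposition 3.** Let units be iid and satisfy Assumptions 1 and 2, with $\mathbb E[Y\mid X,Z]=M^\top\theta$. Let the weights be any function of the sample's covariates and treatments, such as matching weights. Suppose that, for almost every sequence of covariates and treatments, the conditions of Theorem 1(c) hold and $v_n$ tends to a constant $v>0$. Then $\hat V+\hat C$ is valid for the PATE or PATT, with no excess.

The orthogonality behind Proposition 2(1) is related to results of Zhao and Percival (2017) and Sant'Anna and Zhao (2020). Proposition 2(2) is the projection effect of Pierce (1982). Some restriction is necessary: the consistent and asymptotically normal propensity estimator assumed by HHS does not by itself ensure validity (Example 3).

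## 5 Discussion

Why does one standard error serve three frameworks? In each, the estimation error is, to first order, an average of independent terms whose means sum to zero. The variance estimator measures their average square. That equals their average variance when units are identically distributed, and is at least as large otherwise. The correction is needed when resampling moves the point at which the regression is centered, which happens for the PATE, the PATT and the design-based SATT.

We do not claim design-based or superpopulation validity for arbitrary estimated weights with a nonlinear outcome. HHS do not derive it either, and Example 3 shows that it can fail. For such weights, Theorem 1(a) and (c) still apply under their stated conditions.

# Appendix

We write $A\lesssim B$ when $A$ is at most a constant multiple of $B$, uniformly in $i$ and $n$.

## A1 Two identities

Let $\hat\theta=\hat G^{-1}\mathbb E_n[wMY]$. Regression (1) reparametrizes this fit. It has the same residuals and interaction coefficients, and its coefficient on $Z$ is $\hat\tau=\hat c^\top\hat\theta=\mathbb E_n[aY]$. The HC0 variance of a coefficient $\sum_i\ell_iY_i$ is $\sum_i\ell_i^2\hat\epsilon_i^2$, so $n\hat V=\|a\hat\epsilon\|_n^2$.

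Take any vectors $u$ and $\theta$, and put

$$
b_i=w_iM_i^\top u,\qquad \epsilon_i=Y_i-M_i^\top\theta,\qquad \Delta=\hat c-\mathbb E_n[bM]=\hat c-\hat Gu .
$$

Since $\hat G(\hat\theta-\theta)=\mathbb E_n[wM\epsilon]$, substituting $\hat c=\hat Gu+\Delta$ gives

$$
a_i=b_i+w_iM_i^\top\hat G^{-1}\Delta, \tag{A1}
$$

$$
\hat\tau-\hat c^\top\theta=\mathbb E_n[b\epsilon]+\Delta^\top(\hat\theta-\theta). \tag{A2}
$$

The choice $u_0=(-1,2,0^\top,0^\top)^\top$ has $M_i^\top u_0=s_i$, and so gives $b=sw$.

**Proof of Theorem 1(a).** Take $u=u_0$. Then $\Delta=(0,0,(\delta_0-\delta_1)^\top,-\delta_1^\top)^\top$ and $n\hat V_R=\|b\hat\epsilon\|_n^2$. Under exact balance $\Delta=0$, so $a=sw$, which gives the first claim. In general, (A1) and the triangle inequality give the second:

$$
\Big|\sqrt{n\hat V}-\sqrt{n\hat V_R}\Big|\le|\hat G^{-1}\Delta|\,\|wM\hat\epsilon\|_n=o_p(1).\qquad\square
$$

## A2 One expansion for independent units

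Let $(X_i,Z_i,Y_i,w_i)$ be independent across $i$. They need not be identically distributed, and any component may be constant. Use the population versions of $u$ and $\theta$:

$$
G=\bar{\mathbb E}[wMM^\top],\qquad c=(0,1,0^\top,\mu^\top)^\top,\qquad u=G^{-1}c,\qquad \theta=G^{-1}\bar{\mathbb E}[wMY].
$$

Let $\gamma$ be the last block of $\theta$, and define

$$
\tau=c^\top\theta,\qquad \xi_i=b_i\epsilon_i,\qquad \zeta_i=T_i(\phi_i-\mu)^\top\gamma/\kappa .
$$

By construction,

$$
\bar{\mathbb E}[wM\epsilon]=0,\qquad \bar{\mathbb E}[bM]=c,\qquad \bar{\mathbb E}[\xi]=\bar{\mathbb E}[\zeta]=0. \tag{A3}
$$

**Condition R.** $G^{-1}$ and $1/\kappa$ are bounded, and $U=(1+|w|+|b|)(|M|+|Y|)$ is USI.

Under this condition $\bar{\mathbb E}[U^2]$, $\mu$ and $\theta$ are bounded, and $|\xi|+|\zeta|\lesssim U$. We use three standard facts about functions $f_i$ of unit $i$.

- **(F1)** If $|f|\lesssim U^2$, then $\mathbb E_n[f]-\bar{\mathbb E}[f]=o_p(1)$. To see this, split at $U=L$, apply Chebyshev's inequality below $L$ and Markov's above, and let $L$ grow.
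- **(F2)** If $|f|\lesssim U$, then $\mathbb E_n[f]-\bar{\mathbb E}[f]=O_p(n^{-1/2})$, $\|f\|_n=O_p(1)$, and $\max_i|f_i|=o_p(\sqrt n)$. The first two follow from the same inequalities. For the third, $\Pr(\max_iU_i>t\sqrt n)\le t^{-2}\bar{\mathbb E}[U^2\mathbf 1\{U>t\sqrt n\}]\to0$.
- **(F3)** If $|f|\lesssim U$ and $\bar{\mathbb E}[f]=0$, then $\sqrt n\,\mathbb E_n[f]$ has mean zero and variance

$$
v_n=\bar{\mathbb E}[f^2]-d_n,\qquad d_n=\frac1n\sum_i(\mathbb E f_i)^2 .
$$

If $v_n$ in (F3) is bounded away from zero, then $\sqrt{n/v_n}\,\mathbb E_n[f]\overset d\to\mathcal N(0,1)$ by Lindeberg's theorem. Indeed, USI gives $\max_i|\mathbb Ef_i|=o(\sqrt n)$, so each Lindeberg sum is eventually $\lesssim\bar{\mathbb E}[U^2\mathbf 1\{U>t\sqrt n\}]$ for some $t>0$.

**Lemma.** Under Condition R,

$$
\hat\tau-\tau=\mathbb E_n[\xi+\zeta]+o_p(n^{-1/2}),\qquad n\hat V=\bar{\mathbb E}[\xi^2]+o_p(1),\qquad n\hat C=\bar{\mathbb E}[\zeta^2]+o_p(1).
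$$

*Proof.* By (F1) and (A3), $\hat G^{-1}=O_p(1)$ and $\hat\theta-\theta=o_p(1)$. By (F2) and (A3), both $\hat c$ and $\mathbb E_n[bM]$ equal $c+O_p(n^{-1/2})$, so $\Delta=O_p(n^{-1/2})$. Since $(\hat c-c)^\top\theta=(\bar\phi^\star-\mu)^\top\gamma$, identity (A2) reads

$$
\hat\tau-\tau=\mathbb E_n[\xi]+\frac{\kappa}{\mathbb E_n[T]}\mathbb E_n[\zeta]+\Delta^\top(\hat\theta-\theta).
$$

The ratio tends to one, $\mathbb E_n[\zeta]=O_p(n^{-1/2})$, and the last term is $o_p(n^{-1/2})$. This is the first claim.

By (A1) and (F2), $\max_i|a_i-b_i|=o_p(\sqrt n)\,O_p(n^{-1/2})=o_p(1)$. This uniform bound is what removes the need for fourth moments. Since $\|\hat\epsilon\|_n\le\|Y\|_n+\|M\|_n|\hat\theta|=O_p(1)$,

$$
\|a\hat\epsilon-\xi\|_n\le\max_i|a_i-b_i|\,\|\hat\epsilon\|_n+\|bM\|_n\,|\hat\theta-\theta|=o_p(1). \tag{A4}
$$

Thus $n\hat V=\mathbb E_n[\xi^2]+o_p(1)$, and (F1) gives the second claim. Finally, $\hat S=\Omega+o_p(1)$ by (F1), so $n\hat C=\gamma^\top\Omega\gamma/\kappa+o_p(1)$, which is the third. $\square$

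**Weights that balance on average.** Suppose further that $\bar{\mathbb E}[swM]=c$. This says $Gu_0=c$, so $u=u_0$. Hence

$$
b=sw,\qquad \tau=u_0^\top G\theta=\bar{\mathbb E}[swY],\qquad \bar{\mathbb E}[\xi\zeta]=0. \tag{A5}
$$

For the last equality, write $\xi\zeta=w\epsilon\cdot s\zeta$. For either choice of $T$, the variable $s\zeta$ is a linear combination of the entries of $M$, so (A3) applies.

In this case $\mathbb E_n[w\mathbf 1\{Z=z\}]\overset p\to1$ and $\|w\hat\epsilon-w\epsilon\|_n\le\|wM\|_n|\hat\theta-\theta|=o_p(1)$. Therefore $n\hat V_R=\bar{\mathbb E}[\xi^2]+o_p(1)$ as well.

## A3 Reading off the frameworks

**Inverse propensity weights.** Under Assumption 1, the weights (2) are bounded and satisfy, for each $z$,

$$
\mathbb E\big[w_i\mathbf 1\{Z_i=z\}\mid X_i,Y_i(0),Y_i(1)\big]=h_i/\kappa=\mathbb E\big[T_i\mid X_i,Y_i(0),Y_i(1)\big]/\kappa .
$$

Each arm is thus weighted, in expectation, to the target group. It follows that $\theta$ encodes the two projections of Section 4.1, that $G^{-1}$ is bounded by Assumption 2, and that $\bar{\mathbb E}[swM]=c$. So $b=sw$ is bounded, Condition R holds, and (A5) applies. The same display gives

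$$
\tau=\bar{\mathbb E}[h(Y(1)-Y(0))]/\kappa,\qquad \bar{\mathbb E}[\xi^2]=V_n,\qquad \bar{\mathbb E}[(\xi+\zeta)^2]=V_n+C_n .
$$

**Proof of Theorem 1(b).** For the ATE, $\tau$ is the SATE, and the $\zeta_i$ are constants that sum to zero. Apply the Lemma and (F3) with $f=\xi$, for which $\mathbb Ef_i=\epsilon_i(1)-\epsilon_i(0)$.

For the ATT, $\tau=\tau^e$. Apply them with $f=\xi+\zeta$, for which

$$
\mathbb Ef_i=e_i\big\{\epsilon_i(1)-\epsilon_i(0)+(\phi_i-\mu)^\top\gamma\big\}/\kappa=e_i(\tau_i-\tau^e)/\kappa .
$$

It remains to check that the SATT is $\tau^e+o(n^{-1/2})$. Let $Q$ be the ratio whose mean is the SATT, $P=\mathbb E_n[Z]$, and $D=n^{-1}\sum_iZ_i(\tau_i-\tau^e)$. Both $D$ and $P-\kappa$ have mean zero and variance $O(1/n)$. The difference we must bound is therefore the mean of $Q-\tau^e-D/\kappa$.

On the event $P\ge\kappa/2$ we have $Q-\tau^e=D/P$, so this variable is $\lesssim|D||P-\kappa|$ in absolute value, which contributes $O(1/n)$. The complement has probability $O(1/n)$, and there the variable is $\lesssim\max_i|\tau_i|=o(\sqrt n)$ in absolute value. $\square$

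**Proof of Theorem 1(c).** The $a_i$ are constants, which gives the variance formula. Also $G=\hat G$ and $c=\hat c$, so $b=a$, $\tau=\mathbb E[\hat\tau]$ and $\mathbb E_n[\zeta]=0$. The hypothesis is then Condition R. Apply the Lemma and (F3) with $f=\xi=a\epsilon$. $\square$

**Proof of Theorem 1(d).** Here $\tau$ is the PATE or PATT, and the $\xi_i+\zeta_i$ are iid with mean zero and variance $V_n+C_n$. Apply the Lemma and the central limit theorem. $\square$

## A4 Estimated weights

**A perturbation formula.** Let $w$ satisfy Condition R and $\bar{\mathbb E}[swM]=c$. Suppose the regression instead uses, up to a constant in each arm,

$$
\hat w_i=w_i(1+g_i^\top\hat\lambda+\eta_i),\qquad \hat\lambda=O_p(n^{-1/2}),\qquad \max_i\frac{|\eta_i|}{|M_i|}=o_p(n^{-1/2}), \tag{A6}
$$

where $g_i$ is a function of unit $i$ with $|g_i|\lesssim|M_i|$.

The relative change in weight $i$ is at most $O_p(n^{-1/2})|M_i|$, which is uniformly $o_p(1)$ by (F2). So $\hat G$ and $\mathbb E_n[wM\epsilon]$ change by $o_p(1)$, and $\mathbb E_n[swM]$ changes by $O_p(n^{-1/2})$. The proof of the Lemma therefore goes through with $s\hat w$ in place of $b$ in (A1) and (A2).

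The bound (A4) gains the term $\|(\hat w-w)\epsilon\|_n=o_p(1)$, so the variance estimators keep their limits. In (A2), the term $\mathbb E_n[\xi]$ becomes $\mathbb E_n[\xi]+\hat\lambda^\top\mathbb E_n[g\xi]+\mathbb E_n[\eta\xi]$. By (F1),

$$
\hat\tau-\tau=\mathbb E_n[\xi+\zeta]+\hat\lambda^\top\bar{\mathbb E}[g\xi]+o_p(n^{-1/2}). \tag{A7}
$$

Weights $w_i\exp(M_i^\top\hat\lambda)$ with $\hat\lambda=O_p(n^{-1/2})$ satisfy (A6) with $g=M$. Their Taylor remainder is $\lesssim(M_i^\top\hat\lambda)^2$ with probability tending to one, and $\max_i|M_i^\top\hat\lambda|=o_p(1)$. The same expansion verifies (A6) for correct logit and probit models, whose true index is bounded under Assumption 1.

**Proof of Proposition 2(1).** Each entry of $sM$ is a linear combination of entries of $M$. By (A3), $\bar{\mathbb E}[M\xi]=\bar{\mathbb E}[w\epsilon\,sM]=0$, so the extra term in (A7) vanishes when $g=M$. Logit ATT weights have this exponential form, with $M_i^\top\hat\lambda$ equal to $1-Z_i$ times the error in the fitted index.

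Entropy balancing weights are the exactly balancing weights whose logarithm is linear in $M$. They therefore equal $w_i\exp(M_i^\top\hat\lambda)$ if $\hat\lambda$ minimizes the convex function

$$
F(\lambda)=\mathbb E_n[w\exp(M^\top\lambda)]-\lambda^\top(2,1,2\bar\phi^{\star\top},\bar\phi^{\star\top})^\top .
$$

By (F2), $\nabla F(0)=O_p(n^{-1/2})$. Uniformly on $|\lambda|\le L/\sqrt n$, the Hessian is $G+o_p(1)$, and the eigenvalues of $G$ are bounded below. For large $L$ we thus have $F>F(0)$ on the boundary of this ball with limiting probability arbitrarily close to one, and a minimizer then lies inside. Hence $\hat\lambda=O_p(n^{-1/2})$. $\square$

This proof did not use correctness of the weights. If entropy balancing is misspecified, but its population solution $w$ exists and satisfies Condition R, the same argument shows that $\hat V+\hat C$ is valid in the superpopulation for the limit $\mathbb E[swY]$.

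**Proof of Proposition 2(2).** For the ATE, $w_i$ is the reciprocal of unit $i$'s likelihood, so $g=-\psi$, where $\psi$ is the score. The assumed expansion of the coefficient error is

$$
\hat\lambda=I^{-1}\mathbb E_n[\psi]+o_p(n^{-1/2}),\qquad I=\bar{\mathbb E}[\psi\psi^\top]. \tag{A8}
$$

Here $I^{-1}$ is bounded by Assumptions 1 and 2. Equation (A7) replaces $\xi$ by its projection residual $\xi-B^\top\psi$, where $B=I^{-1}\bar{\mathbb E}[\psi\xi]$. The score has mean zero given covariates and potential outcomes, so it changes no unit mean and is orthogonal to $\zeta$. By (F3), $v_n$ falls by $B^\top IB\ge0$, while the variance estimators keep their limits. $\square$

**Proof of Proposition 3.** Given the covariates and treatments, Theorem 1(c) and the Lemma show, almost surely, that

$$
\sqrt n(\hat\tau-\hat c^\top\theta)\overset d\to\mathcal N(0,v),\qquad n\hat V\overset p\to v,\qquad \hat\gamma\overset p\to\gamma .
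$$

The remaining error $\sqrt n(\hat c-c)^\top\theta$ is a function of the conditioning variables and tends in law to $\mathcal N(0,\gamma^\top\Omega\gamma/\kappa)$. Condition the characteristic function of the sum and apply dominated convergence. The sum is asymptotically normal with variance $v+\gamma^\top\Omega\gamma/\kappa$, which is the limit of $n(\hat V+\hat C)$. By linearity and ignorability, $c^\top\theta$ is the PATE or PATT. $\square$

## A5 Why the qualifications are needed

**Example 1** (*The SATT needs the correction*). Let $(X_i,N_i)$ cycle through $\{-1,1\}^2$, with $n$ a multiple of four. Take $\phi=X$, $e=1/2$, $Y(0)=\sigma N$ and $Y(1)=\sigma N+X$. Then $V_n=4\sigma^2$, $C_n=2$ and $d_n=1$. The asymptotic variance is $4\sigma^2+1$, while $n\hat V\overset p\to4\sigma^2$. When $\sigma=0$, the uncorrected interval has zero width and limiting coverage zero.

**Example 2** (*Model-based HC0 need not be consistent*). Take equal arms and uniform weights, let $\phi=X$ cycle through $-1,0,1$ in each arm, and let $Y=X^2$ plus standard normal noise. Balance is exact and $a_i=\pm2$. Thus $v_n=4$, but $d_n=4\,\mathbb E_n[(X^2-2/3)^2]=8/9$.

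**Example 3** (*A consistent propensity estimator is not enough*). Let $\phi=X$ be uniform on $\{-1,0,1\}$, with $e(x)=1/(1+\exp(-x))$, $Y(0)=0$ and $Y(1)=X^2$. Target the PATE, and fit the correct logit model by maximum likelihood on an independent sample of size $n$. Then $g=-(Z-e)(1,X)^\top$ and $\xi=Z(X^2-2/3)/e$. The second entry of $\mathbb E[g\xi]$ is $\{e(1)-e(-1)\}/9\ne0$. The extra term in (A7) is independent of the leading term and adds strictly positive asymptotic variance. Since $n(\hat V+\hat C)$ still tends to $\omega^2$, the interval undercovers.
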